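Claude

*Autonomous unpublished manuscript*

Research Article

# The Convergence Rate of Fixed-Point Total Variation Denoising on Noisy Images: A Stretched Exponential Law and a Sharp Threshold

Constrained total variation denoising is commonly solved by a relaxed dual forward–backward iteration, whose size-independent convergence guarantees are polynomial. We determine its rate for anisotropic total variation on $d$-dimensional grids when an arbitrary image is corrupted by independent Gaussian noise. The iteration starts from zero, and its step size $\gamma$ and relaxation $\lambda$ satisfy $\lambda+2d\gamma<2$. There is a sharp threshold for the ratio of the regularization parameter to the noise level. Below it, the mean square distance to the minimizer at a pixel after $k$ steps, maximized over images and domains, is $\exp(-\Theta(k^{1/3}))$. Moreover, on $n$ pixels, $O(\log^2n\,\log(n/\epsilon))$ steps give accuracy $\epsilon$ with high probability. At and above the threshold, no local algorithm has a worst-case rate better than polynomial. The threshold is positive and finite for $d\ge3$ and infinite for $d=2$. Thus the fast rate holds for every planar image, every regularization parameter, and every positive noise level.

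## 1. Introduction

The model of Rudin, Osher, and Fatemi [1] removes noise from an image by penalizing its total variation (TV). Let $\Omega\subset\mathbb Z^d$, $d\ge2$, be a set of $n$ pixels, with an edge between each pair of nearest neighbors. Let $B$ be the difference operator along the edges. The constrained anisotropic model is
$$x^*=\arg\min_{x\in[a,b]^\Omega}\ \frac12\|x-u\|^2+\mu\|Bx\|_1,\tag{1}$$
where $u$ is the observed image, $\mu>0$, and $-\infty\le a<b\le\infty$.

Problem (1) asks for a resolvent $J_{S+B^*TB}(u)$, and Chen and Tang [2] studied a fixed-point iteration for such resolvents. For (1), with constant parameters and $p^0=0$, it reads
$$x^k=P_{[a,b]}(u-B^*p^k),\qquad p^{k+1}=(1-\lambda)p^k+\lambda P_{[-\mu,\mu]}(p^k+\gamma Bx^k),\tag{2}$$
where $P_I$ clips each coordinate to the interval $I$. Since $\|B\|^2\le4d$, we assume throughout that
$$\gamma>0,\qquad\lambda>0,\qquad\lambda+2d\gamma<2.\tag{3}$$

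Chen and Tang proved convergence and left the rate for future work. Their iteration counts on four different noisy pictures are nearly identical [2, Table 3]. This suggests that the noise, more than the picture, decides the speed. We therefore take
$$u=f+\sigma\xi,\tag{4}$$
where $f$ is an arbitrary real image, $\sigma>0$, and the $\xi_v$ are independent standard Gaussian variables. We measure the error by
$$\mathcal E_k=\sup_{\Omega,\,f,\,v}\ \mathbb E\,|x^k_v-x^*_v|^2.\tag{5}$$

Without noise, this error cannot decay faster than a power of $k$. For example, take a step image on a large $s\times s$ grid, with no constraint. The minimizer moves both halves by $2\mu/s$, while pixels far from the step have not moved after $s/4$ iterations.

We prove that there is a threshold $\kappa_d\in(0,\infty]$ with the following properties.

- If $\mu/\sigma<\kappa_d$, then $\mathcal E_k=\exp(-\Theta(k^{1/3}))$. With high probability, the iteration converges linearly with factor $1-c/\log^2n$ (Theorem 9).
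- If $\mu/\sigma\ge\kappa_d$, then $\mathcal E_k\ge ck^{-4d}$. The same bound holds for every algorithm that reads only the data within distance $k$ of the pixel (Theorem 9).
- For $d\ge3$ we have $\sqrt{\pi/2}/(2d-1)\le\kappa_d<\infty$ (Theorem 12), whereas $\kappa_2=\infty$ (Theorem 16).

For the unconstrained model with $\lambda=1$, the orders $k^{1/3}$ and $\log^2n$ are attained on every bounded image on a large cube (Theorem 10).

### 1.1. Existing Work

Iteration (2) belongs to the family of dual methods of Chambolle [3], Beck and Teboulle [4], Combettes et al. [5], and Micchelli et al. [6]. The standard size-independent bounds on the squared error per pixel are $O(1/k)$, and $O(1/k^2)$ after acceleration [4, 7]. On a fixed grid, linear convergence follows from polyhedral error bounds [8]. Nishihara et al. [9] and Ene et al. [10] quantified such bounds for decomposable submodular problems, which include anisotropic TV. Their condition numbers are polynomial in $n$. Our error bound is a local version of these estimates that also allows a range constraint. Taking a worst case over $f$ and an average over $\xi$ follows the smoothed analysis of Spielman and Teng [11].

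The level sets of a TV minimizer solve minimum cut problems [3]. Under (4), they are ground states of a random field Ising model. In the plane, Aizenman and Wehr [12] proved that the influence of the boundary on such states vanishes. Aizenman and Peled [13] obtained a power law, and Ding and Xia [14] and Aizenman et al. [15] obtained exponential decay. These theorems concern a field with constant mean, which corresponds to a constant image. The proofs of exponential decay use lattice symmetries that a general image destroys, so Section 5 gives an argument without them. For $d\ge3$, boundary influence persists at weak noise [16, 17].

Section 2 defines the threshold, and Section 3 proves the rates on both sides of it. Sections 4 and 5 locate the threshold for volumes and for planar images, respectively. Section 6 concludes.

## 2. Preliminaries

Let $\Lambda_r(v)=\{w\in\mathbb Z^d:\|w-v\|_\infty\le r\}$ and $\Lambda_r=\Lambda_r(0)$. Unless stated otherwise, positive constants $c,C$ depend only on $d,\mu,\sigma,a,b,\gamma,\lambda$.

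We regard an edge vector as a flow, with $p_{wv}=-p_{vw}$. Thus $(Bx)_{vw}=x_v-x_w$ and $(B^*p)_v=\sum_wp_{vw}$. Norms count each edge once. Put
$$z(p)=u-B^*p,\qquad x(p)=P_{[a,b]}z(p),$$
and call $p$ *feasible* if $\|p\|_\infty\le\mu$.

The dual of (1) minimizes $\Phi(p)=\sum_v\varphi(z(p)_v)$ over feasible $p$, where $\varphi'=P_{[a,b]}$. The gradient $\nabla\Phi(p)=-Bx(p)$ is $4d$-Lipschitz. Let $\mathcal P^*$ be the dual solution set, and let $\Delta(p)$ be $\Phi(p)$ minus the optimal value. A feasible $p$ belongs to $\mathcal P^*$ if and only if
$$p_{vw}=\mu\quad\text{whenever }x(p)_v>x(p)_w,\tag{6}$$
and then $x(p)=x^*$.

Let $\bar p$ and $\bar x=z(\bar p)$ solve the unconstrained problem. Then $|\bar x_v-u_v|\le2d\mu$. Since clipping is monotone, (6) gives $\bar p\in\mathcal P^*$ and the known identity $x^*=P_{[a,b]}\bar x$.

**Definition 1** (ground states). Let $\Omega\subset\mathbb Z^d$ be arbitrary, let $U\subset\mathbb Z^d$ be finite, and let $h:\mathbb Z^d\to\mathbb R$. For $A\subset\Omega$, put
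$$H_U(A)=\mu\,\#\{\text{edges of }\Omega\text{ meeting }U\text{ with exactly one end in }A\}-\sum_{v\in A\cap U}h_v.$$
The set $A$ is a *ground state in $U$* if it minimizes $H_U$ among the sets that agree with it outside $U$. Let $A_U^+(h)$ and $A_U^-(h)$ be the parts in $U$ of the ground states with $A\setminus U=\Omega\setminus U$ and with $A\setminus U=\emptyset$, respectively. The *disagreement set* is $\mathcal D_U=A_U^+\setminus A_U^-$.

We always take $h=f+\sigma\xi$ with a deterministic $f$. The ground state for each boundary condition is then almost surely unique.

**Lemma 2** (see [3, 13, 14]). *Almost surely, the following hold.*

(i) *Every ground state $A$ in $U$ satisfies $A_U^-\subset A\cap U\subset A_U^+$, and $A_U^\pm$ increase with $h$.*

(ii) *If $U'\subset U$, then $\mathcal D_U\cap U'\subset\mathcal D_{U'}$.*

(iii) *If $O$ is a connected component of $U\setminus\mathcal D_U$, then $\mathcal D_O=\emptyset$.*

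(iv) *For finite $\Omega$, the sets $\{\bar x>t\}$ and $\{\bar x\ge t\}$ are ground states in every $U$ for the field $u-t$.*

Part (i) is the usual consequence of submodularity, and it implies (ii). In (iii), every outer neighbor of $O$ lies in $\mathcal D_U\cup U^c$, so $A_O^\pm=A_U^\pm\cap O$. For (iv), note that $\mu|\partial A|-\sum_A(u-t)\ge-\sum_A(\bar x-t)$. Both level sets give equality and minimize the right-hand side.

**Definition 3** (threshold). Put
$$V(N)=\sup_{\Omega,f}\ \mathbb E\,|\mathcal D_{\Lambda_{3N}}\cap\Lambda_N|,$$
and define $\delta_d$ by $(2d)^2(2\delta_d)^{3^{-d}}=e^{-1}$. The ratio $\mu/\sigma$ is *subcritical* if $V(L)<\delta_d$ for some $L\ge1$.

**Lemma 4.** *The subcritical ratios form an interval $(0,\kappa_d)$.*

*Proof.* By scaling, $V(L)$ depends on $\mu,\sigma$ only through $\mu/\sigma$. It is nonincreasing in $\sigma$, because we may condition on additional independent noise and absorb it into $f$. It is continuous in $\sigma$, because the total variation distance between two Gaussian laws with the same mean does not depend on that mean. Hence the subcritical set is open and closed downward. Theorem 12 shows that it is nonempty. $\square$

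## 3. The Convergence Rate of Iteration (2)

Given $\varepsilon>0$, a *zone* is a connected subset of $\Omega$ on which the oscillation of $\bar x$ is at most $\varepsilon$. The first two lemmas are deterministic, and their constants also depend on $\varepsilon$.

**Lemma 5.** *If every zone has at most $m$ pixels, then every feasible $p$ satisfies*
$$\operatorname{dist}(p,\mathcal P^*)^2\le Cm^2\Delta(p).$$

*Proof.* Write $z=z(p)$, $x=x(p)$, and $y=\bar p-p$. Then $|y_e|\le2\mu$ and $B^*y=z-\bar x$. Moreover, $y_{vw}\ge0$ when $\bar x_v>\bar x_w$.

Decompose $y$ into weighted cycles and paths that follow its direction on every edge. Each path runs from a pixel with $z>\bar x$ to one with $z<\bar x$. The function $\bar x$ is nonincreasing along the paths and constant on the cycles. Subtracting the cycles from $\bar p$ gives another unconstrained dual solution, so we may assume that there are none.

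Put $g_e=(Bx^*)_e\,y_e\ge0$. Since $\varphi$ is convex and $\varphi'$ is $1$-Lipschitz,
$$\Delta(p)\ge\tfrac12\|x-x^*\|^2+\sum_eg_e.\tag{7}$$
Let $\eta=\min\{\varepsilon,b-a\}/8$. From $|z_s-\bar x_s|\le4d\mu$ we obtain
$$(z_s-x_s^*)_+\le C|x_s-x_s^*|\quad\text{if }\bar x_s\le b-\eta.\tag{8}$$
The symmetric bound holds if $\bar x_s\ge a+\eta$.

*Step 1.* Multiply the weight of each path that starts at a pixel $s$ with $\bar x_s\le a$ by $(z_s-a)_+/(z_s-\bar x_s)$. Multiply the weight of each path that ends at a pixel $s$ with $\bar x_s\ge b$ by $(b-z_s)_+/(\bar x_s-z_s)$. These factors lie in $[0,1]$. Call the resulting flow $y'$.

The modified paths stay in $\{\bar x\le a\}$ or in $\{\bar x\ge b\}$. Thus $y'_e=y_e$ wherever $x^*$ jumps, and $z(p+y')=\bar x$ where $a<\bar x<b$. Where $\bar x\le a$, the value of $z(p+y')$ is $\min\{z,a\}$ at starting pixels and at most $\bar x$ at the others. The set $\{\bar x\ge b\}$ is symmetric. Hence $x(p+y')=x^*$.

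*Step 2.* Put $\Omega_-=\{\bar x\le a-\eta\}$ and $\Omega_+=\{\bar x\ge b+\eta\}$. Let $E'$ be the set of edges contained in neither of them. We claim that
$$\sum_{e\in E'}|y'_e|^2\le Cm^2\Delta(p).\tag{9}$$
Let $Z_v$ be the component of $v$ in $\{|\bar x-\bar x_v|\le2\eta\}$. Take $e=vw\in E'$ with $y_{vw}>0$. Then $\bar x_v>a-\eta$ and $\bar x_w<b+\eta$.

Suppose that $\bar x_v\le b-3\eta$, and follow a path through $e$ backward from $v$. If it stays in $Z_v$, it starts at some $s\in Z_v$. The total modified weight starting at $s$ is $(z_s-x_s^*)_+$, and (8) applies. Otherwise, $x^*$ drops by at least $\eta$ along those edges of the path that meet $Z_v$. Such paths have total weight at most $\eta^{-1}\sum_{e'\text{ meeting }Z_v}g_{e'}$.

If $\bar x_w\ge a+3\eta$, we follow the paths forward from $w$ instead. If neither case applies, then $x_v^*-x_w^*\ge\eta$, so $|y_e|\le g_e/\eta$. In all cases, with $Z_e=Z_v\cup Z_w$,
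$$|y'_e|\le C\sum_{s\in Z_e}|x_s-x_s^*|+C\sum_{e'\text{ meeting }Z_e}g_{e'}.$$
Since $|y'_e|\le2\mu$ and $|Z_e|\le2m$, it follows that
$$|y'_e|^2\le Cm\sum_{s\in Z_e}|x_s-x_s^*|^2+C\sum_{e'\text{ meeting }Z_e}g_{e'}.$$
The union of the sets $Z_v$ that contain a given pixel is a zone, so there are at most $m$ such $v$. Summing over $e$ and using (7) proves (9).

*Step 3.* Put $z'=z(p+y'1_{E'})$. Outside $\Omega_-\cup\Omega_+$, its clipping is $x^*$. We correct it on $\Omega_-$; the set $\Omega_+$ is treated in the same way.

Let $r_v=(z'_v-a)_+$ on $\Omega_-$. By (7)–(9), $\|r\|^2\le Cm^2\Delta(p)$. With $\beta=\eta/(8d\mu)$, define
$$\theta_v=\min\Big\{1,\ \frac2\eta\sum_{s\in\Omega_-}e^{-\beta\|v-s\|_1}r_s\Big\}.$$
Young's inequality gives $\|\theta\|\le C\|r\|$, and $\theta_w\ge(1-\beta)\theta_v$ for neighbors $v,w$.

Add the flow $\min\{\theta_v,\theta_w\}\,y_{vw}$ on each edge inside $\Omega_-$. On the edges entering $\Omega_-$ we have $0\le y'\le y$. Therefore
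$$z'_v-\sum_{w\in\Omega_-}y_{vw}\le\bar x_v\le a-\eta\qquad(v\in\Omega_-).$$
The new value at $v$ is thus at most
$$(1-\theta_v)z'_v+\theta_v(a-\eta)+4d\mu\beta\theta_v\le a+(1-\theta_v)r_v-\tfrac12\eta\theta_v\le a.$$

The final vector $q$ lies coordinatewise between $p$ and $\bar p$. It satisfies $x(q)=x^*$, and it equals $\bar p$ wherever $x^*$ jumps. By (6), $q\in\mathcal P^*$, and $\|q-p\|^2\le Cm^2\Delta(p)$. $\square$

**Lemma 6.** *If every zone has at most $m$ pixels, then $\|x^k-x^*\|^2\le Cn\,e^{-ck/m^2}$ for all $k$.*

*Proof.* Write $p=p^k$, $q=P_{[-\mu,\mu]}(p-\gamma\nabla\Phi(p))$, and $\delta=q-p$. For $p^*\in\mathcal P^*$, let $I=\langle\nabla\Phi(p),q-p^*\rangle$. The projection inequality gives $\langle\delta,q-p^*\rangle\le-\gamma I$, so
$$\|p^{k+1}-p^*\|^2\le\|p-p^*\|^2-2\lambda\gamma I-\lambda(2-\lambda)\|\delta\|^2.$$
Convexity and the descent lemma give $I\ge\Delta(q)-2d\|\delta\|^2$. With $G=\nabla\Phi(p)-\nabla\Phi(p^*)$, optimality of $p^*$ and cocoercivity give
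$$I\ge\frac{\|G\|^2}{4d}+\langle G,\delta\rangle\ge-d\|\delta\|^2.$$
Average these two bounds with weights $\vartheta$ and $1-\vartheta$. By (3), we can choose $\vartheta\in(0,1)$ with $\lambda+2d\gamma(1+\vartheta)<2$. This yields
$$\operatorname{dist}(p^{k+1},\mathcal P^*)^2\le\operatorname{dist}(p,\mathcal P^*)^2-c\big(\Delta(q)+\|\delta\|^2\big).$$
Lemma 5, applied to $q$, gives $\operatorname{dist}(p,\mathcal P^*)^2\le Cm^2(\Delta(q)+\|\delta\|^2)$. The squared distance therefore contracts by the factor $1-c/m^2$. Initially it is at most $d\mu^2n$, and $\|x^k-x^*\|\le\|B\|\operatorname{dist}(p^k,\mathcal P^*)$. $\square$

Next, we show that subcritical noise makes the zones small at all gray levels at once.

**Lemma 7.** *Let $\mu/\sigma<\kappa_d$. There is $\varepsilon>0$ such that, for all finite $\Omega$, all $f$, all $v\in\Omega$, and all $m,r\ge1$, the following hold.*

(i) *The probability that $v$ belongs to a zone with more than $m$ pixels is at most $Ce^{-cm}$.*

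(ii) *If $\bar x'$ is the unconstrained solution on $\Omega\cap\Lambda_r(v)$, then $\mathbb P(\bar x_v\ne\bar x'_v)\le Ce^{-cr}$.*

*Proof.* Choose $L$ with $V(L)<\delta_d$, and tile $\mathbb Z^d$ by the blocks $\Lambda_L(w)$, $w\in(2L+1)\mathbb Z^d$. With $U=\Lambda_{3L}(w)$, call this block *$t$-bad* if it meets
$$A_U^+(u-t+2\varepsilon)\setminus A_U^-(u-t-2\varepsilon).$$
A shift by $2\varepsilon$ changes the law of the field on $U$ by at most $2\varepsilon|U|^{1/2}/\sigma$ in total variation. By monotonicity, it changes each of $A_U^\pm$ with probability at most $|U|$ times that number. For small $\varepsilon$, a block is therefore $t$-bad with probability at most $2\delta_d$.

There are at most $(2d)^{2j}$ connected sets of $j$ blocks containing a given block. Each contains at least $3^{-d}j$ blocks with disjoint sets $U$. Hence $v$ lies in a connected set of $j$ $t$-bad blocks with probability at most $e^{-j}$. By Cauchy–Schwarz, the probability that this happens for some $t\in\varepsilon\mathbb Z$ with $|t-u_v|\le2d\mu+\varepsilon$ is at most
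$$e^{-j/2}\sum_{t\in\varepsilon\mathbb Z}\mathbb P(|t-u_v|\le2d\mu+\varepsilon)^{1/2}\le Ce^{-j/2}.\tag{10}$$

(i) Choose $t\in\varepsilon\mathbb Z$ within $\varepsilon$ of $\bar x_v$. A zone containing $v$ lies in $\{|\bar x-t|\le2\varepsilon\}$. By Lemma 2(i) and (iv), it meets only $t$-bad blocks. Now apply (10).

(ii) Suppose that $\bar x_v>s>\bar x'_v$; the opposite case is symmetric. Let $Z$ be the component of $v$ in $\{\bar x>s\ge\bar x'\}$, and suppose that $Z\subset\Lambda_{r-1}(v)$. On each edge leaving $Z$, (6) gives $\bar p=\mu$ or $\bar p'=-\mu$. Then $\sum_Z(\bar x-\bar x')\le0$, which is false.

Thus $Z$ joins $v$ to the boundary of $\Lambda_r(v)$. Choose $t\in\varepsilon\mathbb Z$ within $\varepsilon$ of $s$. Every block that meets $Z$ and has $U\subset\Lambda_{r-1}(v)$ is $t$-bad, and (10) applies again. $\square$

The lower bounds come from rare straight corridors. The same mechanism governs the low spectrum of subcritical percolation clusters [18].

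**Lemma 8.** *Let $B_\ell$ be the difference operator of a path with $\ell\ge3$ pixels. Let $M=I-\tau B_\ell B_\ell^*$ with $0<\tau\le1/4$, and let $w\in[\eta,\eta']^{\ell-1}$ with $\eta>0$. Then $M^kw\in[0,\eta']^{\ell-1}$, $M^kw\to0$, and*
$$\|B_\ell^*M^kw\|^2\ge c\eta^2\ell^{-1}e^{-Ck/\ell^2}.$$

*Proof.* The matrix $M$ is nonnegative, has row sums at most $1$, and has spectrum in $(0,1)$. The vector $(\sin(\pi i/\ell))_i$ is an eigenvector of $B_\ell B_\ell^*$ with eigenvalue $4\sin^2(\pi/2\ell)\asymp\ell^{-2}$. The component of $w$ along its normalization is at least $c\eta\sqrt\ell$. $\square$

We can now prove the main theorem.

**Theorem 9.** *Assume (3) and (4).*

(i) *If $\mu/\sigma<\kappa_d$, then*
$$e^{-Ck^{1/3}}\le\mathcal E_k\le Ce^{-ck^{1/3}}\qquad(k\ge1).\tag{11}$$
*Moreover, for every image on $n\ge2$ pixels, with probability at least $1-1/n$,*
$$\|x^k-x^*\|^2\le Cn\exp(-ck/\log^2n)\quad\text{for all }k.\tag{12}$$

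(ii) *If $\mu/\sigma\ge\kappa_d$, then for each $k\ge1$ there are two images on $\Lambda_{k+1}$ such that every estimate of $x^*_0$ computed from $u|_{\Lambda_k}$ has mean square error at least $ck^{-4d}$ on one of them. In particular, $\mathcal E_k\ge ck^{-4d}$.*

*Proof.* (i) By Lemma 7(i), all zones have at most $C\log n$ pixels with probability at least $1-1/n$. Lemma 6 gives (12).

By induction on (2), $x_v^k$ is unchanged when $\Omega$ is replaced by $\Omega'=\Omega\cap\Lambda_k(v)$. By Lemma 7, outside an event of probability $Ck^de^{-ck^{1/3}}$, this replacement also preserves $x^*_v$, and all zones for $\Omega'$ have at most $k^{1/3}$ pixels. Lemma 6 on $\Omega'$ then gives
$$|x_v^k-x_v^*|^2\le Ck^de^{-ck^{1/3}}.$$
On the exceptional event the error is bounded, because $\|p^k\|_\infty\le\lambda\mu/(1-|1-\lambda|)$. This proves the upper bound in (11).

For the lower bound, let $\Omega$ be a segment of $\ell=\lceil k^{1/3}\rceil+2$ pixels, and let $f\equiv t\in(a,b)$. Fix a small $\eta>0$ and consider the event
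$$u=s\mathbf 1+B_\ell^*w,\qquad|s-t|\le\eta,\qquad w\in[\eta,2\eta]^{\ell-1}.$$
The map $(s,w)\mapsto u$ has a nonsingular integer matrix, so this event has probability at least $e^{-C\ell}$. By (3), $\tau=\lambda\gamma\le1/4$. Induction using Lemma 8 shows that no clipping occurs and that $x^k=s\mathbf 1+B_\ell^*M^kw$. Hence $x^*=s\mathbf 1$, and Lemma 8 gives the bound.

(ii) Here $V(k)\ge\delta_d$. By Lemma 2(ii) and a translation, there are $\Omega$ and $f$ with
$$\mathbb P(0\in\mathcal D_{\Lambda_k})\ge ck^{-d}.$$
Let $n_w$ count the neighbors of $w$ in $\Omega\setminus\Lambda_k$. Let $x^\pm$ be the unconstrained solutions on $\Omega\cap\Lambda_k$ with data $h_w\pm\mu n_w$, where $h=f+\sigma\xi$. Then $A_{\Lambda_k}^\pm=\{x^\pm>0\}$ almost surely.

Adding a constant to the data adds the same constant to $x^+$. Conditioning on the part of the noise orthogonal to the constants shows that $x_0^+$ has density at most $Ck^{d/2}$. Hence, for a small $c'>0$,
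$$\mathbb P\big(x_0^-\le0,\ x_0^+\ge c'k^{-3d/2}\big)\ge ck^{-d}/2.\tag{13}$$

Define two images $f^\pm$ on $\Lambda_{k+1}$. On $\Omega\cap\Lambda_k$, take $f_w$ minus $\mu$ times the number of neighbors of $w$ outside $\Omega$. Outside $\Omega$, take a large value $R$. On $\Omega\setminus\Lambda_k$, take $\pm R$. These images agree on $\Lambda_k$. By (6), their unconstrained solutions equal $x^\pm$ on $\Omega\cap\Lambda_k$ with probability tending to $1$ as $R\to\infty$.

Finally, add a fixed $t\in(a,b)$ to both images and use the same noise for both. The estimate is the same in the two problems. By (13), the two values of $x_0^*$ differ by at least $ck^{-3d/2}$ with probability at least $ck^{-d}$. $\square$

The lower bound in (11) does not require a special image or domain.

**Theorem 10.** *Assume (3) and (4). Let $\lambda=1$, $[a,b]=\mathbb R$, $\Omega=\{1,\dots,L\}^d$, and $\|f\|_\infty\le R$. With constants that also depend on $R$,*
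$$n^{-1}\,\mathbb E\|x^k-x^*\|^2\ge e^{-Ck^{1/3}}\qquad\big(1\le k\le(L-5)^3\big).$$
*With probability tending to $1$ as $n\to\infty$, we also have*
$$\|x^k-x^*\|^2\ge c(\log n)^{-1}e^{-Ck/\log^2n}\quad\text{for all }k\ge1.$$

*Proof.* Take an interior segment $v_1,\dots,v_\ell$ in the first coordinate direction $e_1$, with $\ell\ge3$. Put $K=(4d+2)\mu+\mu/\gamma$. Require $u\ge K$ at $v_1-e_1$ and at all $v_i+e_j$, $j\ge2$. Require $u\le-K$ at $v_\ell+e_1$ and at all $v_i-e_j$, $j\ge2$. On the segment, require
$$u=s\mathbf 1+B_\ell^*w-\mu(1_{v_1}-1_{v_\ell}),\qquad|s|\le\mu/2,\qquad w\in[\mu/8,\mu/4]^{\ell-1}.$$
This event has probability at least $e^{-C\ell}$.

Since $|x^k-u|\le2d\mu$, the edges on the boundary of the segment saturate at the first step and remain saturated. Their net inflow is $\mu(1_{v_1}-1_{v_\ell})$. Let $q^k$ be the flow inside the segment, and take $\tau=\gamma$ in Lemma 8. Then $w-q^1$ is $Mw$ with $\gamma\mu$ added to its first and last entries, so it lies in $[\mu/16,\mu/2]^{\ell-1}$.

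No clipping occurs inside the segment, and there $x^k=s\mathbf 1+B_\ell^*M^{k-1}(w-q^1)$. By Lemma 8,
$$\|x^k-x^*\|^2\ge c\ell^{-1}e^{-Ck/\ell^2}.$$
The cube contains $cn/\ell$ such segments with disjoint neighborhoods, and their events are independent. Take $\ell=\lceil k^{1/3}\rceil+2$ for the first claim. Take $\ell=\lfloor c'\log n\rfloor$, with $c'$ small, for the second. $\square$

**Remark 11.** Condition (3) is the relaxation condition of [2, Theorem 20] with $\|B\|^2$ replaced by $4d$. The boundary choice $\gamma=1/4$, $\lambda=1$, which is used in [2, Table 3], is not covered.

## 4. Application to Volume Denoising

**Theorem 12.** *For every $d\ge2$, $\kappa_d\ge\sqrt{\pi/2}/(2d-1)$. For $d\ge3$, $\kappa_d<\infty$.*

*Proof.* We use the vertex-splitting recursion of Weitz [19]. Fix $v\in U\cap\Omega$ and one of the two extreme boundary conditions. The least energy with $v\notin A$ minus the least energy with $v\in A$ has the form $h_v+\alpha^\pm(v)$, where $\alpha^\pm(v)$ does not depend on $h_v$. Put $\mathcal T(v)=\alpha^+(v)-\alpha^-(v)\in[0,4d\mu]$. Then
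$$\mathbb P(v\in\mathcal D_U)\le\frac{\mathbb E\mathcal T(v)}{\sqrt{2\pi}\,\sigma}.$$

Suppose that the neighbors $w_1,\dots,w_j$ of $v$ in $\Omega$ lie in $U$. Changing the state of $v$ on one incident edge at a time gives
$$\alpha^\pm(v)=\sum_iP_{[-\mu,\mu]}\big(h_{w_i}+\alpha_i^\pm(w_i)\big).$$
Here $\alpha_i^\pm$ refers to $\Omega\setminus\{v\}$, with the field raised by $\mu$ at $w_1,\dots,w_{i-1}$ and lowered by $\mu$ at $w_{i+1},\dots,w_j$.

The difference of the two $i$th terms has Lebesgue integral $2\mu\mathcal T_i(w_i)$ in the variable $h_{w_i}$. Hence
$$\mathbb E\mathcal T(v)\le\varrho\sum_i\mathbb E\mathcal T_i(w_i),\qquad\varrho=\sqrt{2/\pi}\,\mu/\sigma.$$
Each later stage of this recursion has at most $2d-1$ branches. Iterating $N$ times gives $V(N)\le CN^d((2d-1)\varrho)^N$, which proves the lower bound.

Now let $d\ge3$, $\Omega=\mathbb Z^d$, and $f=0$. Imbrie's theorem [16], in the form [17, Theorem 1.1], shows that if $\mu/\sigma$ is large enough, then $\mathbb P(0\in A^+_{\Lambda_N})\ge7/8$ for all $N$. By symmetry, $\mathbb P(0\in A^-_{\Lambda_N})\le1/8$. Thus $V(N)\ge3/4>\delta_d$ for all $N$. $\square$

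## 5. Application to Planar Images

In this section $d=2$, and we show that every ratio is subcritical. If not, disagreement paths survive in a scaling limit. Lemmas 14 and 15 show that they have only one direction at almost every point. A stream function then separates them into thin bundles, which contradicts the flux bound of Lemma 13.

Let $W\subset U$ be finite sets, with $W$ not adjacent to $U^c$. Let $F(W,U)$ be the largest number of edge-disjoint lattice paths from $W$ to $U^c$ whose other vertices lie in $\mathcal D_{U\setminus W}$. It does not depend on $h|_W$.

Part (i) below is a form of the surface tension bound of [13, 15]. Part (ii) uses a martingale, in the spirit of [12].

**Lemma 13.** (i) *Almost surely,*
$$\int_{\mathbb R}|\mathcal D_U(h+t1_W)\cap W|\,dt\le2\mu F(W,U).$$

(ii) *Order $W$. For $v\in W$, let $\phi_v$ be a bounded function of the field at the vertices of $W$ that precede $v$. Then*
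$$\mathbb E\sum_{v\in\mathcal D_U\cap W}\phi_v\le\frac\mu\sigma\,\mathbb EF(W,U)\Big(\sum_{v\in W}\mathbb E\phi_v^2\Big)^{1/2}.$$

*Proof.* Let $G(h)$ be the least energy in $U$ under the minus boundary condition, less the least energy under the plus condition. It is Lipschitz, and $\partial G/\partial h_v=1_{v\in\mathcal D_U}$ almost everywhere. Its oscillation as a function of $h|_W$ is therefore
$$E^{+-}+E^{-+}-E^{++}-E^{--},$$
where $E^{ss'}$ is the least energy in $U\setminus W$ with boundary signs $s$ on $W$ and $s'$ on $U^c$.

By Menger's theorem, $W\cup\mathcal D_{U\setminus W}\cup U^c$ splits into sets $Q\supset W$ and $Q'\supset U^c$ joined by $F=F(W,U)$ edges. Use the parts in $\Omega$ of $A^-_{U\setminus W}\cup Q$ and $A^-_{U\setminus W}\cup Q'$ as competitors for $E^{+-}$ and $E^{-+}$. This bounds the oscillation by $2\mu F$ and proves (i).

For (ii), the sum $Y=\sum_v\phi_v\xi_v$ is independent of the field outside $W$. It has mean zero and variance $\sum_v\mathbb E\phi_v^2$. Gaussian integration by parts gives
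$$\sigma\,\mathbb E\sum_v\phi_v1_{v\in\mathcal D_U}=\mathbb E(GY).$$
Given the field outside $W$, the function $G$ lies within $\mu F$ of a constant. Hence $\mathbb E(GY)\le\mu\,\mathbb EF\,\mathbb E|Y|$. $\square$

### 5.1. The Scaling Limit

Until the end of the proof of Theorem 16, suppose that $V(N)\ge\delta_2$ for all $N$. Then $NV(N)\to\infty$. We may therefore let $N\to\infty$ along a sequence such that $N'V(N')\le NV(N)$ for all $N'\le N$. Write $V=V(N)$, and for each $N$ choose $\Omega,f$ with $\mathbb E|\mathcal D_{\Lambda_{3N}}\cap\Lambda_N|\ge V/2$.

Rescale the lattice to $N^{-1}\mathbb Z^2$. In $\mathcal D$ and $F$, a planar set stands for its lattice points. Open discs are denoted by $\mathbb B(y,r)$. We pass to subsequences freely, and constants may depend on fixed planar sets.

Let $U$ be bounded and open, and let $K\subset U$ be compact. For large $N$,
$$\mathbb E|\mathcal D_U\cap K|\le CV,\qquad\mathbb EF(K,U)\le CV/N.\tag{14}$$
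For the first bound, cover $K$ by boxes of fixed size whose triples lie in $U$, and use Lemma 2(ii) and the choice of $N$. The second follows from the first. Indeed, each path has at least $cN$ vertices in a fixed compact subset of $U\setminus K$, and at most two edge-disjoint paths pass through a vertex.

By (14) and Lemma 13(ii) with deterministic weights, the measures $V^{-1}\sum_v\mathbb P(v\in\mathcal D_U)\delta_v$ have a vague limit with a density $\rho_U\in L^2_{\rm loc}(U)$. For compact $W\subset U$, the same lemma gives
$$\int_{\operatorname{int}W}\rho_U\le\frac\mu\sigma\operatorname{area}(W)^{1/2}\,\liminf\frac NV\,\mathbb EF(W,U).\tag{15}$$

Suppose that for each $N$ we have a random family of edge-disjoint paths in $\mathcal D_U\cap K$, with diameters bounded below. Parametrize them at constant speed on $[0,1]$, and put
$$\Pi^N=\frac NV\,\mathbb E\sum_\omega\delta_\omega.$$
By (14), the integral of the length under $\Pi^N$ is bounded. These measures are therefore bounded and tight in the uniform topology. We call a weak limit $\Pi$ a *limit flow*.

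A limit flow is carried by rectifiable curves, which we then parametrize by arclength. By lower semicontinuity, its *occupation measure* $g\mapsto\int\!\int_\omega g\,ds\,d\Pi(\omega)$ has a density at most $2\rho_U$. In particular, that density is in $L^2$.

Fix a countable dense set $\Theta$ of unit vectors. For $\theta\in\Theta$, $\beta\in\{1/10,1/11,\dots\}$, $r\in\{1,1/2,1/4,\dots\}$, and $z\in\beta r\mathbb Z^2$, define the *tube*
$$T(z,r,\theta,\beta)=\{z+s\theta+s'\theta^\perp:\ |s|\le2r,\ |s'|\le2\beta r\}.$$
A path *crosses* the tube if a part of it joins the two short sides within the tube. The tube is *conducting* if $\mathcal D_{\mathbb B(z,3r)}$ contains at least $r^3V/N$ edge-disjoint paths that cross it. By a diagonal argument, we may assume that
$$\mathsf p(T)=\lim_N\mathbb P(T\text{ is conducting})$$
exists for every tube.

A unit vector $\tau$ is *certain* at a point $y$ if, for every $\beta$, there is $\theta\in\Theta$ with $|\theta-\tau|<\beta$ and
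$$\min_{|z-y|\le r}\mathsf p\big(T(z,r,\theta,\beta)\big)\to1\quad\text{as }r\to0.\tag{16}$$

**Lemma 14.** *Let $\Pi$ be a limit flow. For $\Pi$-almost every $\omega$ and almost every $s$, the direction $\omega'(s)$ is certain at $\omega(s)$.*

*Proof.* Fix $\theta$ and $\beta$. Let $T_r(y)$ be the tube whose center is a grid point nearest to $y-10r\theta$. The discs that determine whether these tubes conduct are disjoint for different $r$. They all lie in the half-plane $\langle\,\cdot-y,\theta\rangle<0$. Put
$$\mathcal G=\{y:\mathsf p(T_r(y))\to1\text{ as }r\to0\}.$$

First, (16) holds at almost every $y\in\mathcal G$. Indeed, for each $\alpha>0$, almost every such $y$ is a density point of one of the sets
$$\{y':\mathsf p(T_r(y'))\ge1-\alpha\text{ for all }r\le2^{-j}\}.$$
If $|z-y|\le r$, the points $y'$ for which $T_r(y')$ is centered at $z$ fill a square of side $\beta r$ in $\mathbb B(y,12r)$. For small $r$, each such square meets that set.

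It therefore suffices to show that $\omega(s)\in\mathcal G$ for almost all $(\omega,s)$ with $|\omega'(s)-\theta|<\beta/20$.

Fix $\alpha>0$ and small $r_1<r_0$. Say that $\omega$ *approaches* $y$ if, for each dyadic $r\in[r_1,r_0]$, some subarc joins $\langle\,\cdot-y,\theta\rangle<-13r$ to $\langle\,\cdot-y,\theta\rangle>-7r$ at distance less than $\beta r$ from the line $y+\mathbb R\theta$. This condition is open in $(\omega,y)$. Let $O$ be the interior of
$$\Big\{y:\prod_{r_1\le r\le r_0}\mathsf p(T_r(y))<\alpha\Big\}.$$
Up to grid lines, this set is a union of grid squares. Let $\ell(\omega)$ be the length that $\omega$ spends at points of $O$ that it approaches, truncated at $1$. The function $\ell$ is lower semicontinuous.

We bound $\int\ell\,d\Pi^N$. By Lemma 2(ii), fewer than $r^3V/N$ paths of the family cross a given nonconducting tube. At most $C_\beta r^{-2}$ tubes of scale $r$ meet $K$. Thus the paths that cross some nonconducting tube of a scale in $[r_1,r_0]$ contribute at most $C_\beta r_0$.

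Let $\phi_v$ indicate that $v$ is within $1/N$ of $O\cap K$ and that all $T_r(v)$, $r_1\le r\le r_0$, conduct. A path that approaches $y$ crosses these tubes for every vertex $v$ within $1/N$ of $y$, once $N$ is large. Hence the remaining paths contribute at most $CV^{-1}\mathbb E\sum_{v\in\mathcal D_U}\phi_v$.

Order the vertices by $\langle v,\theta\rangle$. Then Lemma 13(ii) applies, with $W$ a fixed compact neighborhood of $K$ in $U$. Independence of the scales gives $\sum_v\mathbb E\phi_v^2\le(C\alpha+o(1))N^2$. With (14), we obtain
$$\int\ell\,d\Pi\le C\sqrt\alpha+C_\beta r_0,\tag{17}$$
with constants independent of $\alpha,r_0,r_1$.

If $|\omega'(s)-\theta|<\beta/20$, then $\omega$ approaches $\omega(s)$ for all small $r_0$ and all $r_1$. If also $\omega(s)\notin\mathcal G$, then $\omega(s)\in O$ for all small $r_1$, except on the null set of grid lines. Let $r_1$, then $\alpha$, then $r_0$ tend to zero in (17). Fatou's lemma shows that such pairs $(\omega,s)$ form a null set. $\square$

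The next proof uses circuits of disagreement as boundary conditions, an idea from [14].

**Lemma 15.** *No point has two nonparallel certain directions.*

*Proof.* Suppose that $y$ has two, and write $\mathbb B_r=\mathbb B(y,r)$. In this proof, $o(1)$ refers to $N\to\infty$ followed by $r\to0$.

Fix $\eta\in(0,1/100)$ and take $\beta$ sufficiently small. By (16), with probability $1-o(1)$, all tubes of scale $r$ in the two directions with centers within $r$ of $y$ conduct. Inside $\mathbb B_{2r}$, their crossing paths lie in $\mathcal D_{\mathbb B_{2r}}$. They surround every $v\in\mathbb B_{r/2}$ by a circuit contained in $\mathbb B(v,\eta r)$. By Lemma 2(iii) and (ii), the event
$$\mathcal L:\qquad v\in\mathbb B_{r/2}\ \text{ and }\ v\in\mathcal D_{\mathbb B(v,\eta r)}\ \Longrightarrow\ v\in\mathcal D_{\mathbb B_{2r}}$$
has probability $1-o(1)$.

Put $X_r=|\mathcal D_{\mathbb B_{2r}}\cap\mathbb B_{r/2}|$. We claim that, for all small $r$, all large $N$, and all $s>0$,
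$$\mathbb P(X_{r/8}\ge s)\ge\tfrac12\ \Longrightarrow\ \mathbb P(X_r\ge8^5s)\ge\tfrac12.\tag{18}$$

Let $W=\mathbb B_{r/4}$ and $h^t=h+t(rN)^{-1}1_W$ for $0\le t\le\Gamma$, where $\Gamma$ is a large constant. By Lemma 2(ii),
$$X_{r/8}\le Y:=\#\{v\in\mathbb B_{r/16}:v\in\mathcal D_{\mathbb B(v,\eta r)}\},$$
and $Y$ depends only on $h|_W$. Split $Y=\sum_iY_i$ over at most $\eta^{-2}$ squares of side $\eta r$, and put $Z_i=\min\{Y_i/s,1\}$. The hypothesis of (18) gives $\sum_i\mathbb EZ_i\ge1/2$.

Each $Z_i$ depends on at most $C(\eta rN)^2$ field values. On those values, the likelihood ratio of $h^t$ to $h$ is at least $1/2$ outside an event of probability $e^{-c/(\Gamma\eta)^2}$, provided that $\Gamma\eta$ is small. Choosing $\eta$ small in terms of $\Gamma$, we get $\sum_i\mathbb EZ_i(h^t)\ge1/5$.

Each $Z_i$ is independent of all but boundedly many of the others. The variance of their sum is thus at most an absolute constant times its mean. The Paley–Zygmund inequality gives an absolute $c_0>0$ with
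$$\mathbb P\big(Y(h^t)\ge s/10\big)\ge c_0.$$
The shift $h^t-h$ has Euclidean norm at most $C\Gamma$. Hence $\mathcal L$ also holds for $h^t$ with probability $1-o(1)$, uniformly in $t$.

Write $F=F(W,\mathbb B_{2r})$, and let $\mathcal A=\{2\mu F\le c_0\Gamma s/(20rN)\}$. This event is independent of $Y(h^t)$. Taking expectations over $\mathcal A$ in Lemma 13(i) gives
$$\frac{\Gamma s}{10rN}\big(c_0\mathbb P(\mathcal A)-o(1)\big)\le\frac{c_0\Gamma s}{20rN}\,\mathbb P(\mathcal A).$$
Thus $\mathbb P(\mathcal A)=o(1)$, uniformly in $s$.

Each of the $F$ paths has at least $rN/10$ vertices $v$ with $0.3r\le|v-y|<r/2$. By Lemma 2(ii), these satisfy $v\in\mathcal D_{\mathbb B(v,\eta r)}$. On $\mathcal L\setminus\mathcal A$ we therefore have
$$X_r\ge FrN/20\ge c_0\Gamma s/(800\mu).$$
A large $\Gamma$ proves (18).

Finally, a conducting tube centered near $y$ gives $\mathbb P(X_r\ge r^4V/4)\ge1/2$ for small $r$ and large $N$. Fix a small dyadic $r_0$, start from $r=8^{-j}r_0$, and apply (18) $j$ times. For large $N$,
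$$\mathbb P\big(X_{r_0}\ge8^jr_0^4V/4\big)\ge\tfrac12.$$
Since $j$ is arbitrary, this contradicts (14). $\square$

### 5.2. The Planar Threshold

**Theorem 16.** *We have $\kappa_2=\infty$. Consequently, under (3) and (4), the bounds (11) and (12) hold in the plane for all $\mu,\sigma>0$.*

*Proof.* We derive a contradiction from the assumption of Section 5.1.

*Step 1: a stream function.* Put $W_0=[-1,1]^2$ and $U_0=(-3,3)^2$. By Lemma 13(ii) and the choice of $\Omega,f$, we have $\mathbb EF(W_0,U_0)\ge cV/N$. From each of these paths, keep one outward crossing of the annulus $\{3/2<|y|<5/2\}$. This gives a nonzero limit flow $\Pi_0$, with occupation density $\rho_0$.

Define the vector field $J$ by
$$\int J\cdot g=\int\!\!\int_\omega g\cdot\omega'\,ds\,d\Pi_0(\omega).$$
Then $|J|\le\rho_0\in L^2$, and $J$ is divergence free in the annulus. Taking $g(y)=y/|y|$ shows that $J\ne0$.

Choose concentric discs $\mathbb B_r\subset\mathbb B_{5r}$ in the annulus such that $J$ does not vanish almost everywhere on $\mathbb B_r$. There is $\psi\in H^1(\mathbb B_{5r})$ with $\nabla\psi=J^\perp$. By Lemmas 14 and 15, at almost every point $J$ is parallel to each certain direction. Hence $\nabla\psi\cdot\omega'=0$ almost everywhere in $\mathbb B_{5r}$ along almost every curve of *any* limit flow.

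*Step 2: level arcs.* Following Fuglede [20], represent $\psi$ as the pointwise limit, where it exists, of smooth functions $\psi_j$ with $\sum_j\|\psi_{j+1}-\psi_j\|_{H^1}<\infty$. For any family of curves with an $L^2$ occupation density, the function
$$\sum_j\big(|\psi_{j+1}-\psi_j|+|\nabla\psi_{j+1}-\nabla\psi_j|\big)$$
is integrable along almost every curve. On the subarcs of such a curve in $\mathbb B_{5r}$, the function $\psi$ is absolutely continuous with derivative $\nabla\psi\cdot\omega'$. This applies to concentric circles and to limit flows. In the latter case, $\psi$ is constant on these subarcs.

A *level arc* is a curve in $\overline{\mathbb B}_{3r}$ that reaches $\partial\mathbb B_{3r}$ and on which $\psi$ is constant. Suppose that two level arcs with values $t,t'$ pass within $3\eta$ of a point $y\in\mathbb B_r$. Both meet every circle about $y$ of radius $s\in(3\eta,r)$. Thus $|t-t'|\le\int_{\partial\mathbb B(y,s)}|\nabla\psi|$ for almost every such $s$. Cauchy–Schwarz and integration in $s$ give
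$$|t-t'|^2\log\frac r{3\eta}\le2\pi\|\nabla\psi\|_{L^2}^2.\tag{19}$$

Almost every point of $\mathbb B_r$ at which $J\ne0$ lies on a level arc supplied by $\Pi_0$. Choose a compact set $K$ of such points with positive area. By (19), $\psi$ is continuous on $K$. Its level sets in $K$ have area zero, because $\nabla\psi$ vanishes almost everywhere on each level set.

*Step 3: thin bundles.* Given $\alpha>0$, cover $\psi(K)$ by consecutive closed intervals $I_i$ of equal length, so short that each $K_i=K\cap\psi^{-1}(I_i)$ has area less than $\alpha$. Let $I_i^*$ be the concentric interval of triple length, and let $W_i$ be the closed $\eta$-neighborhood of $K_i$.

Take $\eta<r/10$ so small that each $W_i$ has area less than $\alpha$. By (19), we may also require that every level arc passing within $3\eta$ of $K_i$ has its value in $I_i^*$.

Consider the $F(W_i,\mathbb B_{4r})$ paths. Stop each at its first exit from $\mathbb B_{3r}$, and keep the part after its last visit to the $2\eta$-neighborhood of $K_i$. These parts define a limit flow of mass
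$$m_i=\lim\frac NV\,\mathbb EF(W_i,\mathbb B_{4r}).$$
Almost every curve of this flow is a level arc with value in $I_i^*$. It has length at least $r$ in the annulus $R=\mathbb B_{3r}\setminus\overline{\mathbb B}_{2r}$. By Lemma 2(ii), the occupation density in $R$ is at most $2\rho_{U'}$, where $U'=\mathbb B_{4r}\setminus\overline{\mathbb B}_{3r/2}$.

Each value belongs to at most four of the intervals $I_i^*$. Therefore
$$r\sum_im_i\le2\sum_i\int_{R\cap\{\psi\in I_i^*\}}\rho_{U'}\le8\int_R\rho_{U'}<\infty.$$
This bound does not depend on $\alpha$.

On the other hand, Lemma 2(ii) gives $\rho_0\le2\rho_{\mathbb B_{4r}}$ on $K$. By (15),
$$0<\int_K\rho_0\le2\sum_i\int_{K_i}\rho_{\mathbb B_{4r}}\le\frac{2\mu}\sigma\sqrt\alpha\,\sum_im_i.$$
Letting $\alpha\to0$ gives a contradiction. $\square$

## 6. Conclusions

For anisotropic TV with Gaussian noise and parameters satisfying (3), the worst-case error of iteration (2) is either $\exp(-\Theta(k^{1/3}))$ or at least a power of $1/k$. A single threshold in $\mu/\sigma$ separates the two cases, and both occur for volumes. In the plane only the first occurs. There the unaccelerated iteration reaches accuracy $\epsilon<1$ in $O(n\log^2n\,\log(n/\epsilon))$ operations with high probability, whatever the underlying image.

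Theorem 16 is proved by compactness, so it gives no explicit dependence of the constants on large $\mu/\sigma$. The exact value of $\kappa_d$ for $d\ge3$ and the boundary case of (3) are not determined here.
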